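\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oR}{\overline{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Bounded norm representations of smooth functions with Rectified Power
Units: three hidden layers are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

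\begin{document}
\maketitle

\begin{abstract}
We determine the depth at which networks with activation $\max(0,t)^p$, for an
integer $p\ge2$, represent smooth functions with unbounded width and bounded
Euclidean norm. With $L=1$ or $2$ hidden layers, the only smooth functions of
finite cost are the polynomials of degree at most $p^L$, and we find the exact
rate at which the cost of every other smooth function blows up. With three
hidden layers, every smooth function on the unit ball of $\R^d$ is exactly a
network with square summable weights. With four, Sobolev smoothness
$pd/2+O(\sqrt d)$ suffices, whereas smoothness below $pd/2$ suffices at no depth.
\end{abstract}

\section{Introduction}

When a neural network has more parameters than data, the magnitude of its
weights is a more useful measure of complexity than their number
\cite{bartlett,neyshabur}. This leads to the \emph{representational cost} of a
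function: the least sum of squared weights with which it can be approximated
arbitrarily well, no limit being placed on the width. It is the penalty that
weight decay induces in function space. For shallow networks with the Rectified
Linear Unit (ReLU) it was analyzed in \cite{savarese,ongie}, and it is finite
for all sufficiently smooth functions on a ball.

A network with $L$ hidden layers is a function of the form
$$
x\longmapsto \scal{a}{\sigma(W_L\,\sigma(\cdots\sigma(W_1x-b_1)\cdots)-b_L)}+c .
$$
We take for $\sigma$ the \emph{Rectified Power Unit} (RePU)
$$
\sigma(t)=[t]_+^p=\max(0,t)^p,\qquad p\in\{2,3,\dots\}.
$$
The case $p=2$ is the squared ReLU used in some transformer models \cite{so}.
Abdeljawad and Grohs \cite{AG} asked which functions have finite cost for this
activation. They observed that, for one hidden layer, balancing inner against
outer weights produces an $\ell^q$ quasinorm with $q<1$ in place of the $\ell^1$
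norm of the ReLU theory.

This quasinorm changes the problem. A smooth function is normally written as an
integral of neurons, that is, as a limit of $n$ neurons with coefficients of
order $1/n$, and the $\ell^q$ quasinorm of such coefficients tends to infinity.
It is therefore not clear that any fixed depth can represent even $e^t$ with
bounded norm. We settle this for every depth, dimension and power.

\subsection{Contributions}

Let $\Omega$ be the closed unit ball of $\R^d$. Let $\oR_L(f)$ be the
representational cost of $f$ on $\Omega$ with $L$ hidden layers, all weights and
biases being penalized. Our main result, Theorem \ref{thm:depth}, shows that
for $f\in C^\infty(\Omega)$
$$
\oR_L(f)<\infty
\quad\Longleftrightarrow\quad
L\ge3\ \text{ or }\ f\text{ is a polynomial of degree at most }p^L .
$$
Thus every smooth nonpolynomial function separates two hidden layers from three
by an infinite factor, already for $d=1$. When $L\ge3$, the function $f$ is
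equal to a network with countably many neurons and square summable parameters.
When $L\le2$ and the cost is infinite, the cost of accuracy $\varepsilon$ has
exact order $\varepsilon^{-\gamma_L}$, with an explicit exponent that depends
neither on $f$ nor on $d$. For the squared ReLU the orders are
$$
\varepsilon^{-1/9}\quad(L=1),\qquad \varepsilon^{-1/217}\quad(L=2),\qquad
1\quad(L\ge3).
$$

Theorem \ref{thm:smoothness} determines, to leading order in $d$, how much
smoothness is needed. Four hidden layers represent all of $H^s(\Omega)$ when
$$
s>\frac{pd}{2}+p\sqrt{(p+1)d}+p^3+p+1,
$$
while for $s<pd/2$ some continuous function in $H^s(\Omega)$ has infinite cost
at every depth. In one dimension, Theorem \ref{thm:two} also describes all
functions of finite cost with two hidden layers, smooth or not.

The threshold has the following origin. Along a line, a network is a piecewise
polynomial. With at most two hidden layers, Rolle's theorem shows that the cost
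controls the $\ell^q$ quasinorm of its jumps. A neuron in the third layer escapes
this bound. Its input can be a monomial $(t-b)^{p^2}$, which is very flat near
$b$, plus a very small spline that decides its sign. The neuron then switches
$(t-b)^{p^3}$ on and off along a prescribed fine pattern, and so produces many
jumps for the price of one. We show that this gain is large enough to sum all
scales of a spline expansion.

\subsection{Related work}

Savarese et al.\ \cite{savarese} and Ongie et al.\ \cite{ongie} expressed the
shallow ReLU cost through the second derivative and the Radon transform. Parhi
and Nowak \cite{parhi} treated higher powers with a modified penalty that leads
to an $\ell^1$ norm. The resulting variation spaces are well understood
\cite{siegel,yang}, and contain $H^{(d+2p+1)/2}(\Omega)$ \cite{mao}. The formulas
of \cite{AG} also describe this convex cost, rather than the nonconvex one from
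which that paper starts; see Remark \ref{rem:AG}. That concave penalties favor
atomic measures is classical \cite{bouchitte}, and Pieper and Petrosyan
\cite{pieper} used this for shallow networks. In view of these works, the
qualitative statement for $L=1$ is to be expected. Our contribution concerns
$L\ge2$ and the sharp rates.

For ReLU, Ongie et al.\ \cite{ongie} gave a piecewise linear function whose cost
is infinite with one hidden layer and finite with two. Parkinson et al.\
\cite{parkinson} separated the same depths in sample complexity, and the effect
of an additional layer on H\"older classes is studied in \cite{yzconj}. Ongie and
Parhi \cite{OP} showed that weight decay in deep ReLU networks induces
quasi-Banach spaces. Nakhleh and Nowak \cite{NN} studied deep $\ell^1$ variation
spaces, including RePU, and proved that for univariate ReLU networks depth adds
no new functions. We know of no earlier separation between finite and infinite
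weight decay cost on a bounded domain that goes beyond one versus two hidden
layers.

Exact representations of polynomials and piecewise polynomials by finite RePU
networks are given in \cite{li,hu}. Approximation of smooth functions under a
norm constraint that grows with the accuracy is studied, for general
activations, in \cite{maiale}. Our construction uses the familiar fact that a
neuron applied to an oscillating input creates many breakpoints
\cite{telgarsky}. What is new is a way to do so at bounded Euclidean norm while
keeping the jumps of the highest derivative of order one.

\subsection{Organization of the Paper}

Section \ref{sec:nets} defines the networks and their cost. Section
\ref{sec:splines} collects facts on polynomials and splines. Section
\ref{sec:univ} contains the univariate analysis, which is the core of the
argument. Section \ref{sec:multi} passes to higher dimension and states the main
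theorems. The remaining proofs are in the Appendix.

\section{Deep RePU neural networks of infinite width}\label{sec:nets}

Throughout, $p\ge2$ is an integer, $J=[-1,1]$, and
$$
q=\frac{2}{p+1}\in(0,1),\qquad m_L=1+p+\dots+p^L .
$$
We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le BY$ for a constant $B$. Unless
stated otherwise, constants depend only on $p$, $d$, $L$, and the polynomial
degrees and exponents in use. The spaces $C^\infty(\Omega)$ and $H^s(\Omega)$
consist of restrictions of real valued functions on $\R^d$.

For $\theta=(W_1,b_1,\dots,W_L,b_L,a,c)$ put
\begin{equation}\label{eq:net}
y_0(x)=x,\qquad y_l(x)=\sigma\big(W_ly_{l-1}(x)-b_l\big),\qquad
g_\theta(x)=\scal{a}{y_L(x)}+c,
\end{equation}
where $\sigma$ acts on each coordinate. The cost of $\theta$ is ordinary weight
decay,
$$
C(\theta)=\frac12\Big(\sum_{l=1}^L\big(\norm{W_l}_F^2+\norm{b_l}_2^2\big)
+\norm{a}_2^2+c^2\Big).
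$$
Let $\Theta_L$ be the set of parameters with arbitrary finite widths. For
$f\in C(\Omega)$ and $1\le\nu\le\infty$ define
$$
R_{L,\nu}(f,\varepsilon)=\inf\big\{C(\theta):\theta\in\Theta_L,\
\norm{f-g_\theta}_{L^\nu(\Omega)}\le\varepsilon\big\},\qquad
\oR_L(f)=\lim_{\varepsilon\to0}R_{L,\infty}(f,\varepsilon).
$$
Let $\Theta_L^\infty$ be the set of parameters with at most countably many
neurons in each layer and $C(\theta)<\infty$. The map
$\sigma:\ell^2\to\ell^2$ is Lipschitz on bounded sets. Hence \eqref{eq:net} makes
sense on $\Theta_L^\infty$, and $\theta\mapsto g_\theta$ is continuous from
$\ell^2$ to $C(\Omega)$. Truncating the layers gives
$$
\oR_L(g_\theta)\le C(\theta)\qquad\text{for all }\theta\in\Theta_L^\infty .
$$

\begin{remark}
For $L\ge2$ the biases cannot be left free, as they are in the shallow theory.
Suppose they were, and let $g$ be a finite network with $L-1$ hidden layers. If
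$p\epsilon^2b^{p-1}=1$, then $\epsilon\sigma(b+\epsilon g)-\epsilon b^p\to g$
uniformly as $\epsilon\to0^+$. By homogeneity, all weights of these networks can
be made to tend to zero. Every continuous function would then have cost zero.
\end{remark}

The following terminology is convenient for constructing networks.

\begin{definition}
A \emph{feature map} of depth $l\ge1$ is a map $\Phi=y_l:\Omega\to\ell^2$ as in
\eqref{eq:net}, with square summable parameters and $b_2=\dots=b_l=0$. Its cost
is half the sum of their squares. The feature map of depth $0$ is
$\Phi(x)=(x,1)$, with cost $0$. We say that $\Phi$ \emph{contains} $u$ if
$u=\scal{w}{\Phi}$ on $\Omega$ for some $w\in\ell^2$, and we write
$\norm{u}_\Phi$ for the least possible $\norm{w}_2$.
\end{definition}

Feature maps of the same positive depth can be run in parallel. Their costs add,
and the norms $\norm{u}_\Phi$ do not increase. If $\Phi$ has depth $l$ and
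$\sum_i\norm{u_i}_\Phi^2<\infty$, then $(\sigma(u_i))_i$ is a feature map of depth
$l+1$, whose cost exceeds that of $\Phi$ by $\frac12\sum_i\norm{u_i}_\Phi^2$.

For lower bounds we use an $\ell^q$ version of the recursive classes in
\cite{EW,NN}. Let $U_0$ be the set of functions $\scal{w}{x}-b$ on $\Omega$ with
$\norm{w}_2^2+b^2\le1$, and let
$$
U_l=\Big\{\sum_{i=1}^nc_i\sigma(u_i):\ n\in\mathbb N,\ u_i\in U_{l-1},\
\sum_i|c_i|^q\le1\Big\}.
$$
Each $U_l$ is uniformly bounded and contains the constant $1$. The next lemma is
the balancing argument of \cite{neyshabur,AG} applied to each layer. It is proved
in Appendix \ref{app:balance}.

\begin{lemma}\label{lem:balance}
\begin{enumerate}[(i)]
\item Let $\Phi$ be a feature map of depth $L-1$ and cost $O(1)$. Let
$g=\sum_ic_i\sigma(u_i)$ with $\norm{u_i}_\Phi\lesssim1$ and $(c_i)\in\ell^q$.
Then $g$ is contained in a feature map of depth $L$, and $g=g_\theta$ for some
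$\theta\in\Theta_L^\infty$ with $C(\theta)\lesssim\norm{(c_i)}_q^{2/m_L}$. If
$\Phi$ has finite widths and the sum is finite, then $\theta\in\Theta_L$.
\item There is a constant $B$ such that $g_\theta\in B\,T^{m_L/2}\,U_L$ whenever
$\theta\in\Theta_L$ and $T\ge\max(1,C(\theta))$.
\end{enumerate}
\end{lemma}

\section{Polynomials and splines}\label{sec:splines}

\subsection{Powers of polynomials}

Let $\cP_k^d$ be the space of polynomials of degree at most $k$ in $d$ variables,
and let $\cP_k=\cP_k^1$. For $Q\in\cP_k$ we write $\norm{Q}=\max_J|Q|$. Uniformly
in $z\in J$,
\begin{equation}\label{eq:jet}
\norm{Q}\lesssim\max_{0\le i\le k}|Q^{(i)}(z)|\lesssim\norm{Q}.
\end{equation}
The following fact is well known; compare \cite{li,hu}.

\begin{lemma}\label{lem:poly}
The $p$-th powers of the elements of $\cP_k^d$ that are positive on $\Omega$ span
$\cP_{pk}^d$. Consequently, for each $l\ge0$ some feature map of depth $l$ and
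finite widths contains $\cP^d_{p^l}$.
\end{lemma}

\begin{proof}
The positive polynomials form a nonempty open set. If a linear functional
$\Lambda$ on $\cP^d_{pk}$ satisfies $\Lambda(Q^p)=0$ on this set, then it does so
for all $Q\in\cP_k^d$. By polarization it annihilates all products
$Q_1\cdots Q_p$, hence all monomials of degree at most $pk$. The second claim
follows by induction, since $\sigma(Q)=Q^p$ for positive $Q$.
\end{proof}

\subsection{Splines and their jumps}

Let $S$ be a piecewise polynomial on $J$, possibly discontinuous, with pieces
$Q_0,\dots,Q_n\in\cP_K$ and breakpoints $-1<z_1<\dots<z_n<1$. Values at the
breakpoints are ignored. The \emph{jumps} of $S$ are the polynomials
$[S]_{z_i}=Q_i-Q_{i-1}$. We set $[S]_{-1}=Q_0$, and $[S]_z=0$ at all other points.
Define
$$
N(S)=\Big(\sum_z\norm{[S]_z}^q\Big)^{1/q}.
$$
Since $q<1$, we have
\begin{equation}\label{eq:N}
N(S+S')^q\le N(S)^q+N(S')^q,\qquad
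\max_i\norm{Q_i}^q\le N(S)^q\le2\sum_i\norm{Q_i}^q .
\end{equation}
Let $\cS_K$ be the space of such functions that belong to $C^{p-1}(J)$.

\begin{lemma}\label{lem:direct}
Let $D\ge1$. Every $S\in\cS_{pD}$ is a finite sum $\sum_ic_i\sigma(P_i)$ with
$P_i\in\cP_D$, $\norm{P_i}\le1$ and $\norm{(c_i)}_q\lesssim N(S)$.
\end{lemma}

\begin{proof}
For $z>-1$ we have $[S]_z=(t-z)^pQ_z$, where $Q_z\in\cP_{p(D-1)}$ and
$\norm{Q_z}\lesssim\norm{[S]_z}$ by \eqref{eq:jet}. Thus
\begin{equation}\label{eq:truncated}
S(t)=[S]_{-1}(t)+\sum_{z>-1}[t-z]_+^p\,Q_z(t).
\end{equation}
By Lemma \ref{lem:poly}, we can fix positive $T_j\in\cP_{D-1}$ whose $p$-th powers
form a basis of $\cP_{p(D-1)}$. Expand each $Q_z$ in this basis and use
$[t-z]_+^pT_j^p=\sigma((t-z)T_j)$. Expand $[S]_{-1}$ in a fixed basis of $p$-th
powers of positive elements of $\cP_D$. Finally normalize by homogeneity.
\end{proof}

We also need the classical estimate for spline quasi-interpolation; see
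\cite{deboor} and \cite[Chapter 6]{schumaker}. It is applied on the grid $h\Z$,
after extending $\varphi$ to $\R$ by its Taylor polynomials of degree $k$ at
$\pm1$.

\begin{lemma}\label{lem:jackson}
Let $k\ge1$, $0<h\le1$ and $\varphi\in W^{k+1,\infty}(J)$. There is a piecewise
polynomial $S\in C^{k-1}(J)$ of degree at most $k$, with breakpoints in $h\Z$,
such that
$$
\norm{(\varphi-S)^{(i)}}_\infty\lesssim h^{k+1-i}\norm{\varphi^{(k+1)}}_\infty,
\qquad 0\le i\le k .
$$
\end{lemma}

\section{Bounded norm networks for univariate functions}\label{sec:univ}

\subsection{At most two hidden layers}

The obstruction rests on the following lemma. It is a higher order, $\ell^q$
counterpart of the univariate ReLU saturation result of \cite{NN}.

\begin{lemma}\label{lem:rolle}
If $u\in\cS_p$, then $\sigma(u)\in\cS_{p^2}$ and $N(\sigma(u))\lesssim N(u)^p$.
\end{lemma}

\begin{proof}
The first claim holds because $\sigma\in C^{p-1}(\R)$. For the second we may
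assume $N(u)=1$, so that all pieces of $u$ have norm at most $1$. In particular
$\norm{[\sigma(u)]_{-1}}\le1$.

Let $z_1<\dots<z_n$ be the boundary points of $\{u>0\}$ in $(-1,1)$. Given
$z\in(-1,1)$, let $Q_-$ and $Q_+$ be the pieces of $u$ to the left and right of
$z$. If $z$ is not one of the $z_i$, then $[\sigma(u)]_z$ equals $0$ or
$Q_+^p-Q_-^p$, so its norm is at most $p\norm{[u]_z}$. These points contribute at
most $p^q$ to $N(\sigma(u))^q$. If $z=z_i$, then
\begin{equation}\label{eq:zerojump}
\norm{[\sigma(u)]_{z_i}}\le\norm{Q_-}^p+\norm{Q_+}^p\le\norm{Q_-}+\norm{Q_+}\le2 .
\end{equation}

Let $2\le i\le n-p+1$. Put $I_i=[z_{i-1},z_{i+p-1}]$, and let $V_i$ be the sum of
$\norm{[u]_z}$ over the interior of $I_i$. The function $u$ has at least $p+1$
zeros in $I_i$. By Rolle's theorem each of $u,\dots,u^{(p-1)}$ vanishes in $I_i$,
and $u^{(p-1)}$ does so twice. Hence the step function $u^{(p)}$ takes both a
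nonnegative and a nonpositive value on $I_i$, and so $|u^{(p)}|\lesssim V_i$
there. Integration gives the same bound for all lower derivatives. Since $z_i$ is
interior to $I_i$, \eqref{eq:jet} and \eqref{eq:zerojump} yield
$\norm{[\sigma(u)]_{z_i}}\lesssim V_i$.

A point is interior to at most $p$ of the $I_i$, so
$\sum_iV_i^q\le pN(u)^q=p$. At most $p$ indices $i$ remain, and for these we use
\eqref{eq:zerojump}.
\end{proof}

Consider a segment $x+t\xi$, $t\in J$, contained in $\Omega$. The restriction of a
function in $U_1$ belongs to $\cS_p$ and has $N\lesssim1$, by \eqref{eq:N}. By
Lemma \ref{lem:rolle} and \eqref{eq:N}, the restriction of a function in $U_2$
belongs to $\cS_{p^2}$ and has $N\lesssim1$. Lemma \ref{lem:balance}(ii) now gives,
for $L\in\{1,2\}$ and $\theta\in\Theta_L$,
\begin{equation}\label{eq:segment}
S(t):=g_\theta(x+t\xi)\in\cS_{p^L},\qquad N(S)\lesssim\max(1,C(\theta))^{m_L/2}.
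\end{equation}

\begin{theorem}\label{thm:two}
Let $d=1$ and $f\in C(J)$. Then $\oR_2(f)<\infty$ if and only if
$$
f(t)=Q_0(t)+\sum_{i=1}^\infty[t-z_i]_+^p\,Q_i(t),
$$
where $z_i\in J$, $Q_0\in\cP_{p^2}$, $Q_i\in\cP_{p^2-p}$ for $i\ge1$, and
$\sum_i\norm{Q_i}^{2/(p+1)}<\infty$.
\end{theorem}

\begin{proof}
The partial sums of such a series converge uniformly and have bounded $N$. By
Lemma \ref{lem:direct} with $D=p$, Lemma \ref{lem:poly} and Lemma
\ref{lem:balance}(i), they are networks of bounded cost.

Conversely, let $\oR_2(f)<\infty$. By \eqref{eq:segment}, $f$ is a uniform limit
of splines $S_n\in\cS_{p^2}$ with $N(S_n)\le A$ for some $A$. Write
$S_n=Q_{n,0}+\sum_{i\ge1}[t-z_{n,i}]_+^pQ_{n,i}$ as in \eqref{eq:truncated}, with
$\norm{Q_{n,1}}\ge\norm{Q_{n,2}}\ge\cdots$ and zeros appended. Then
$\sum_{i\ge0}\norm{Q_{n,i}}^q\lesssim A^q$, so $\norm{Q_{n,i}}\lesssim Ai^{-1/q}$
for $i\ge1$. This bound is summable in $i$. Pass to a subsequence along which
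every $z_{n,i}$ and every $Q_{n,i}$ converges. Dominated convergence gives the
series, and Fatou's lemma gives its summability.
\end{proof}

Next we find how well a smooth function can be approximated under a bound on $N$.
For $K\ge p$ put
\begin{equation}\label{eq:kappa}
\kappa(K)=\frac{3p+1}{p-1}\Big(\frac{p+1}{p-1}\Big)^{K-p}-1 .
\end{equation}

\begin{proposition}\label{prop:rate}
Let $K\ge p$ and $A\ge1$.
\begin{enumerate}[(i)]
\item If $\norm{\varphi}_{W^{K+1,\infty}(J)}\le1$, then there is $S\in\cS_K$ with
$N(S)\lesssim A$ and $\norm{\varphi-S}_\infty\lesssim A^{-\kappa(K)}$.
\item If $\varphi\in C^{K+1}(J)$ and $\varphi^{(K+1)}\ge1$, then every $S\in\cS_K$
with $N(S)\le A$ satisfies $\norm{\varphi-S}_{L^1(J)}\gtrsim A^{-\kappa(K)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the same scales. Let $M=K-p$ and $\rho=1/(1-q)=(p+1)/(p-1)$, and
set $\alpha_j=A^{1-\rho^j}$ and $h_j=\alpha_{j+1}/\alpha_j$. Then $\alpha_0=1$ and
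$1\ge h_0\ge h_1\ge\cdots$. Since $(\rho-1)(1/q-1)=1$,
\begin{equation}\label{eq:scales}
Ah_j^{1/q-1}=\alpha_j,\qquad \alpha_{M+1}h_M^p=A^{-\kappa(K)} .
\end{equation}

\emph{Step 1: the upper bound.} Put $e_0=\varphi$. Let $0\le j\le M$ and $k=K-j$,
and suppose that $\norm{e_j}_{W^{k+1,\infty}}\lesssim\alpha_j$. Lemma
\ref{lem:jackson} with $h=h_j$ gives $S_j\in\cS_k$ such that $e_{j+1}=e_j-S_j$
satisfies
$$
\norm{e_{j+1}}_{W^{k,\infty}}\lesssim\alpha_{j+1},\qquad
\norm{e_{j+1}}_\infty\lesssim\alpha_{j+1}h_j^k .
$$
Only the $k$-th derivative of $S_j$ is discontinuous, while $e_j^{(k)}$ is
continuous. Hence each of the $O(1/h_j)$ interior jumps of $S_j$ has norm
$O(\alpha_{j+1})$. The first piece has norm $O(\alpha_j)$. By \eqref{eq:scales},
$N(S_j)\lesssim\alpha_j+\alpha_{j+1}h_j^{-1/q}\le2A$. The sum $S=S_0+\dots+S_M$
proves (i).

\emph{Step 2: the lower bound.} Let $e=\varphi-S$. Its derivatives are taken in
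the classical sense, away from the breakpoints. Put $h_{-1}=1$. We claim that for
$0\le j\le M+1$ there are a constant $c_j>0$, depending only on $p$ and $K$, and
disjoint open subintervals of $J$ with these properties: each has length at least
$c_jh_{j-1}$; their total length is at least $c_j$; and on each of them
$e^{(K+1-j)}$ has constant sign and modulus at least $c_j\alpha_j$.

For $j=0$ take $(-1,1)$. Assume the claim for some $j\le M$, and let
$\lambda=\epsilon h_j$ with $0<\epsilon\le c_j$. The given intervals contain at
least $c_j/(2\lambda)$ disjoint open intervals $I$ of length $\lambda$. At least
half of these satisfy $\sum_{z\in I}\norm{[S]_z}^q\le4A^q\lambda/c_j$. In such an
$I$, the moduli of the jumps of $e^{(K-j)}$ add up to at most
$$
BA(4\lambda/c_j)^{1/q}=B(4/c_j)^{1/q}\,\epsilon^{1/q-1}\alpha_j\lambda ,
$$
by \eqref{eq:jet} and \eqref{eq:scales}. Since $q<1$, we can fix $\epsilon$,
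depending only on $p$ and $K$, so that this is at most $c_j\alpha_j\lambda/6$.

Suppose that $e^{(K+1-j)}$ is positive on $I$; the other case is symmetric. For
$t$ in the first third of $I$ and $t'$ in the last third,
$$
e^{(K-j)}(t')-e^{(K-j)}(t)\ge\tfrac13c_j\alpha_j\lambda-\tfrac16c_j\alpha_j\lambda
=\tfrac16c_j\epsilon\,\alpha_{j+1}.
$$
So on one of these two thirds $e^{(K-j)}$ has constant sign and modulus at least
$c_j\epsilon\,\alpha_{j+1}/12$. These thirds prove the claim for $j+1$.

For $j=M+1$ we obtain intervals of length $\gtrsim h_M$ on which $e^{(p)}$ has
constant sign and modulus $\gtrsim\alpha_{M+1}$. The derivatives of lower order
have no jumps. Passing to a third $p$ more times, we get
$|e|\gtrsim\alpha_{M+1}h_M^p$ on a set of measure $\gtrsim1$. Now (ii) follows from
\eqref{eq:scales}.
\end{proof}

\begin{remark}\label{rem:AG}
The shallow cost in \cite{AG} reduces to $\sum_i|a_i|^{1/p}$, with free biases.
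Its relaxation is identified there with a power of a total variation norm by
means of the inequality $(\sum_i|a_i|^{1/p})^p\le\sum_i|a_i|$. For $p\ge2$ this
fails as soon as two coefficients are nonzero. Step 2 uses only interior jumps,
and works for every $q\in(0,1)$ if $\kappa$ is defined by \eqref{eq:scales}. With
$q=1/p$ it shows that a Gaussian has infinite cost in that setting too, although
its Radon seminorm is finite.
\end{remark}

\subsection{A third hidden layer}

Lemma \ref{lem:rolle} controls the pieces of $u$ near its zeros because Rolle's
theorem reaches their highest derivative. For pieces of higher degree it no
longer does, and we now exploit this. Fix an integer $D\ge p^2$, put $K=pD$, and
let
\begin{equation}\label{eq:betadelta}
\beta_D=\frac{(p+1)^2}{4D-4p+2}\le\frac9{10},\qquad
\delta_D=\frac{p(p+1)}{4D-4p+2}\le\frac35 .
\end{equation}
For $D=p^2$ these inequalities read $(p-2)(13p-2)\ge0$ and $(p-2)(7p-3)\ge0$.

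Let $h=2^{-n}$ with $n\ge0$, and let $0<\mu\le1$. The intervals
$[ih,(i+1)h]\subset J$ are called \emph{cells}. Put $Z_h=\frac h{p+1}\Z\cap J$, and
let $\cG(h,\mu)$ be the set of functions
\begin{equation}\label{eq:G}
u(t)=Q(t)+\sum_{z\in Z_h}w_z\,\sigma\big(\sqrt{\mu h}\,(t-z)\big),
\qquad Q\in\cP_D,\quad\norm{Q}\le1,\quad\sum_zw_z^2\le1 .
\end{equation}
These functions are bounded uniformly in $h$ and $\mu$. The $O(1/h)$ neurons in
\eqref{eq:G} have total cost $O(\mu)$. For $D=p^2$, they can be placed in the
second layer together with a basis of $\cP_D$, so that $u$ is a possible input of
a neuron in the third layer. The parameter $\mu$ will serve to share a bounded
budget among scales and directions.

\begin{lemma}\label{lem:gate}
Let $I$ be an interval of length $r\le1$ which is a union of cells, and assume that
\begin{equation}\label{eq:r}
r^{D-p+1/2}\le\mu^{p/2}h^{1/q}.
\end{equation}
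For every $b\in I$ and every union of cells $E\subset I$ there is
$u\in B\,\cG(h,\mu)$, where $B$ is a constant, such that
$$
N\big(\sigma(u)-\one_E(t)\,(t-b)^K\big)\lesssim1 .
$$
\end{lemma}

\begin{proof}
Let $P(t)=(t-b)^D$ and $\eta=r^{D-p}\le1$. Then $|P^{(k)}|\lesssim\eta$ on $I$ for
$0\le k\le p$. We take $u=P+v$, where $v\in\cS_p$ has pieces of norm $O(\eta)$ and
is chosen so that $u\ge0$ on $E$ and $u\le0$ on $I\setminus E$.

\emph{Step 1: construction of $v$.} Let $V$ be the space of $C^{p-1}$ functions on
$[0,1]$ that are polynomials of degree at most $p$ between consecutive points
$i/(p+1)$. It has dimension $2p+1$. Consider the map $V\to\R^{2p}$ that records the
derivatives of order less than $p$ at $0$ and $1$. Its kernel is spanned by the
B-spline $\chi$ of degree $p$ with knots $i/(p+1)$, $0\le i\le p+1$. So the map is
onto, and we fix a linear right inverse. The B-spline is positive on $(0,1)$ and
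vanishes to order exactly $p$ at both ends, whence
$\chi(\zeta)\gtrsim\min(\zeta,1-\zeta)^p$.

On a cell $[y,y+h]\subset I$ write $t=y+h\zeta$. Let $T$ be the Taylor polynomial
of $P$ of degree $p-1$ at $y$, and let $F(\zeta)=(P-T)(y+h\zeta)$. Then
$\norm{F}_{W^{p,\infty}(0,1)}\lesssim\eta h^p$. The right inverse gives $H\in V$
with $\norm{H}_{W^{p,\infty}(0,1)}\lesssim\eta h^p$ and with the same derivatives
of order less than $p$ as $F$ at $0$ and $1$. By Taylor's formula,
$|F-H|\le B_0\eta h^p\chi$ for a constant $B_0$. On this cell define
$$
v(t)=-T(t)-H(\zeta)\pm B_0\eta h^p\chi(\zeta),
$$
with the plus sign if and only if the cell belongs to $E$.

Then $P+v=F-H\pm B_0\eta h^p\chi$ has the required sign. Its derivatives of order
less than $p$ vanish at both ends of each cell, so $v\in C^{p-1}(I)$. Moreover
$|v^{(k)}|\lesssim\eta$ on $I$ for $k\le p$, so by \eqref{eq:jet} all pieces of $v$
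have norm $O(\eta)$. Extend $v$ to $J$ by continuing its first and last pieces.

\emph{Step 2: the size of the weights.} We have $v=Q_0+\sum_za_z\sigma(t-z)$, where
$\norm{Q_0}\lesssim\eta$, $|a_z|\lesssim\eta$, and $z$ runs over at most $(p+1)r/h$
points of $Z_h$. Thus $u$ has the form \eqref{eq:G}, with polynomial part $P+Q_0$
of norm $O(1)$ and with weights $w_z=(\mu h)^{-p/2}a_z$. Since $1/q=(p+1)/2$,
condition \eqref{eq:r} gives
$$
\norm{w}_2\lesssim(\mu h)^{-p/2}\,\eta\,(r/h)^{1/2}
=r^{D-p+1/2}\mu^{-p/2}h^{-1/q}\le1 .
$$

\emph{Step 3: the error.} Let $G=\sigma(u)-\one_EP^p$. On $I$ we have
$G=\one_E\,((P+v)^p-P^p)$, which has $O(r/h)$ pieces of norm $O(\eta)$. On each
component of $J\setminus I$, the function $u$ is a single polynomial of norm
$O(1)$. So $G=\sigma(u)$ has $O(1)$ pieces there, each of norm $O(1)$. By
\eqref{eq:N}, $N(G)^q\lesssim1+(r/h)\eta^q$. Finally \eqref{eq:r} implies
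$\eta^q\le hr^{-q/2}$, so that $(r/h)\eta^q\le r^{1-q/2}\le1$.
\end{proof}

For a spline with $2/h$ bounded pieces, Lemma \ref{lem:direct} gives coefficients
of quasinorm $h^{-1/q}$, and $1/q>1$. The next result brings the exponent below $1$.

\begin{proposition}\label{prop:gain}
Let $S\in\cS_K$ have its breakpoints in $h\Z$ and satisfy $\norm{S}_\infty\le h^K$.
Then $S$ is a finite sum $\sum_ic_i\sigma(u_i)$ with $u_i\in\cG(h,\mu)$ and
$$
\norm{(c_i)}_q\lesssim\mu^{-\delta_D}h^{-\beta_D}.
$$
\end{proposition}

\begin{proof}
Let $r$ be the largest integer power of $2$ that satisfies \eqref{eq:r}. Then
$r\le1$ and $r^{-1/q}\lesssim\mu^{-\delta_D}h^{-\beta_D}$. So it suffices to achieve
$\sum_i|c_i|^q\lesssim1/r$. By Markov's inequality for polynomials, the piece $Q$ of
$S$ on a cell satisfies
\begin{equation}\label{eq:markov}
|Q^{(k)}|\lesssim h^{K-k}\quad\text{on that cell},\qquad0\le k\le K .
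\end{equation}
In particular $N(S)^q\lesssim1/h$. If $r\le h$, Lemma \ref{lem:direct} finishes the
proof.

Let $r>h$, and divide $J$ into $2/r$ intervals $I=[y,y+r]$, each a union of cells.
Put $b_{I,j}=y+jr/K$ for $0\le j\le K$. If $Q$ is the piece of $S$ on a cell in $I$,
then \eqref{eq:markov} and Taylor's formula give $|Q|\lesssim r^K$ on all of $I$. The
polynomials $(\zeta-j/K)^K$ form a basis of $\cP_K$, by the Vandermonde determinant.
Expanding $r^{-K}Q(y+r\zeta)$ in this basis, we obtain
$$
S(t)=\sum_I\sum_{j=0}^Ka_{I,j}(t)\,(t-b_{I,j})^K ,
$$
where $a_{I,j}$ vanishes outside $I$, is constant on cells, and satisfies
$|a_{I,j}|<B_1$ for a constant $B_1$.

Choose $k_0$ with $2^{-k_0}\le h^{1/q}$. The binary digits of the positive and
negative parts of $a_{I,j}/B_1$ define unions of cells $E^\pm_{I,j,k}\subset I$ with
$$
\Big|a_{I,j}-B_1\sum_{k=1}^{k_0}2^{-k}
\big(\one_{E^+_{I,j,k}}-\one_{E^-_{I,j,k}}\big)\Big|\le B_12^{-k_0}.
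$$
After relabeling, this gives a finite decomposition
$$
S=\sum_i\lambda_i\,\one_{E_i}(t)\,(t-b_i)^K+S',\qquad
\sum_i|\lambda_i|^q\lesssim\frac1r\sum_{k\ge1}2^{-kq}\lesssim\frac1r ,
$$
in which $E_i$ and $b_i$ lie in a common interval $I$. The remainder $S'$ has $2/h$
pieces of norm $O(h^{1/q})$, so $N(S')\lesssim1$.

Let $u_i$ be given by Lemma \ref{lem:gate} for $E_i$ and $b_i$, and put
$S''=S-\sum_i\lambda_i\sigma(u_i)$. By \eqref{eq:N},
$$
N(S'')^q\lesssim N(S')^q+\sum_i|\lambda_i|^q\lesssim1/r .
$$
The individual errors in Lemma \ref{lem:gate} are discontinuous, but $S''\in\cS_K$,
because $S$ and every $\sigma(u_i)$ belong to $\cS_K$. So Lemma \ref{lem:direct}
represents $S''$ exactly, with coefficients whose $q$-th powers sum to $O(1/r)$.
Adding $\sum_i\lambda_iB^p\sigma(u_i/B)$ gives the required representation of $S$.
\end{proof}

\begin{theorem}\label{thm:series}
Let $D\ge p^2$, $0<\mu\le1$ and $\norm{\varphi}_{W^{pD+1,\infty}(J)}\le1$. Then
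$$
\varphi=\sum_{i=1}^\infty c_i\sigma(u_i),\qquad
u_i\in\bigcup_{n\ge0}\cG\big(2^{-n},\mu(n+1)^{-2}\big),\qquad
\norm{(c_i)}_q\lesssim\mu^{-\delta_D},
$$
and the series converges absolutely and uniformly on $J$.
\end{theorem}

\begin{proof}
Let $S_n$ be given by Lemma \ref{lem:jackson} with $k=K$ and $h=2^{-n}$, and let
$S_{-1}=0$. Then $\varphi=\sum_{n\ge0}(S_n-S_{n-1})$. The $n$-th term has its
breakpoints in $2^{-n}\Z$ and is bounded by $O(2^{-n}\cdot2^{-nK})$. Proposition
\ref{prop:gain}, applied to a multiple of this term, represents it with
coefficients of $\ell^q$ quasinorm
$$
O\big(\mu^{-\delta_D}(n+1)^{2\delta_D}\,2^{-n(1-\beta_D)}\big).
$$
The $q$-th powers of these bounds are summable, because $\beta_D\le9/10$. The
convergence follows from $\ell^q\subset\ell^1$ and the uniform bound on the $u_i$.
\end{proof}

\section{Bounded norm networks for functions in higher dimension}\label{sec:multi}

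We pass to $\R^d$ by expanding in ridge functions.

\begin{lemma}\label{lem:ridge}
Let $K\in\mathbb N$, $0<\tau\le1$ and $s>K+1+d(1/\tau-1/2)$. Every
$f\in H^s(\Omega)$ is a uniformly convergent series
$$
f(x)=\sum_k\lambda_k\varphi_k(\scal{\omega_k}{x}),\qquad
\norm{\omega_k}_2=1,\quad\norm{\varphi_k}_{W^{K+1,\infty}(J)}\le1,
$$
with $\lambda_k>0$ and $\norm{\lambda}_\tau\lesssim\norm{f}_{H^s}$.
\end{lemma}

\begin{proof}
Extend $f$, with comparable norm, to a function supported in $(-\pi,\pi)^d$. The
real part of its Fourier series is
$\sum_{k\in\Z^d}|\hat f_k|\cos(\scal{k}{x}+\vartheta_k)$. Omit the zero terms, and
put $\lambda_k=|\hat f_k|(1+|k|)^{K+1}$ and
$\varphi_k(t)=(1+|k|)^{-K-1}\cos(|k|t+\vartheta_k)$. Let $\omega_k=k/|k|$, with
$\omega_0$ arbitrary. If $1/\tau'=1/\tau-1/2$, H\"older's inequality gives
$\norm{\lambda}_\tau\lesssim\norm{f}_{H^s}\norm{((1+|k|)^{K+1-s})_k}_{\tau'}$. The
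last factor is finite by the assumption on $s$.
\end{proof}

\subsection{Representational cost at every depth}

The next proposition shows that, once all polynomials of degree $p^2$ are
available, one more layer gives all smooth functions.

\begin{proposition}\label{prop:onemore}
Let $L\ge3$ and $D\ge p^2$, and suppose that some feature map of depth $L-1$
contains $\cP_D^d$. Let
$$
s>\Big(\frac p2+\delta_D\Big)d+pD+1 .
$$
Then every $f\in H^s(\Omega)$ is contained in a feature map of depth $L$, and
$f=g_\theta$ for some $\theta\in\Theta_L^\infty$ with
$C(\theta)\lesssim\norm{f}_{H^s}^{2/m_L}$.
\end{proposition}

\begin{proof}
Let $f\ne0$ and $1/\tau=1/q+\delta_D$, so that $1/\tau-1/2=p/2+\delta_D$. Apply
Lemma \ref{lem:ridge} with $K=pD$, and put
$\mu_k=(\lambda_k/\norm{\lambda}_\tau)^\tau$. Then $\sum_k\mu_k=1$.

By Lemma \ref{lem:poly}, a fixed feature map of depth $L-2$ contains the affine
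functions. On top of it place the neurons
$$
\sigma\Big(\sqrt{\mu_k(n+1)^{-2}2^{-n}}\,\big(\scal{\omega_k}{x}-z\big)\Big),
\qquad\text{for all }k,\ n\ge0,\ z\in Z_{2^{-n}} .
$$
Since $Z_{2^{-n}}$ has $O(2^n)$ elements, they form a feature map of depth $L-1$
and cost $O(1+\sum_{k,n}\mu_k(n+1)^{-2})=O(1)$. Run it in parallel with a fixed
feature map containing $\cP_D^d$, and call the result $\Phi$. As $\cP_D^d$ has
finite dimension, \eqref{eq:G} shows that
$$
\norm{u(\scal{\omega_k}{\cdot})}_\Phi\lesssim1
\qquad\text{for all }k,\ n\text{ and }u\in\cG\big(2^{-n},\mu_k(n+1)^{-2}\big).
$$

Now expand each $\varphi_k$ by Theorem \ref{thm:series} with $\mu=\mu_k$. We obtain
$f=\sum_ic_i\sigma(u_i)$ with $\norm{u_i}_\Phi\lesssim1$ and
$$
\sum_i|c_i|^q\lesssim\sum_k\lambda_k^q\mu_k^{-q\delta_D}
=\norm{\lambda}_\tau^q\sum_k\mu_k^{q(1/\tau-\delta_D)}=\norm{\lambda}_\tau^q .
$$
Lemma \ref{lem:balance}(i) completes the proof.
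\end{proof}

We can now state the two main results. They hold for all integers $p\ge2$ and
$d\ge1$, and their proofs are completed in Appendix \ref{app:main}.

\begin{theorem}\label{thm:depth}
Let $f\in C^\infty(\Omega)$.
\begin{enumerate}[(i)]
\item Let $L\in\{1,2\}$. If $f\in\cP^d_{p^L}$, then $f=g_\theta$ for some
$\theta\in\Theta_L$. Otherwise $\oR_L(f)=\infty$, and there is a constant $B_f>0$
such that, for all $1\le\nu\le\infty$ and all sufficiently small $\varepsilon$,
$$
B_f^{-1}\varepsilon^{-\gamma_L}\le R_{L,\nu}(f,\varepsilon)\le
B_f\,\varepsilon^{-\gamma_L},\qquad\gamma_L=\frac{2}{m_L\,\kappa(p^L)},
$$
where $\kappa$ is given by \eqref{eq:kappa}.
\item Let $L\ge3$. Then $f=g_\theta$ for some $\theta\in\Theta_L^\infty$. In
particular $\oR_L(f)<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:smoothness}
\begin{enumerate}[(i)]
\item Assume that either
$$
L\ge3\ \text{ and }\ s>\Big(\frac p2+\frac35\Big)d+p^3+1,
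$$
or
$$
L\ge4\ \text{ and }\ s>\frac{pd}2+p\sqrt{(p+1)d}+p^3+p+1 .
$$
Then every $f\in H^s(\Omega)$ equals $g_\theta$ for some
$\theta\in\Theta_L^\infty$ with
$\oR_L(f)\le C(\theta)\lesssim\norm{f}_{H^s}^{2/m_L}$.
\item If $0<s<pd/2$, then there is $f\in H^s(\Omega)\cap C(\Omega)$ with
$\oR_L(f)=\infty$ for every $L$.
\end{enumerate}
\end{theorem}

We do not know whether three hidden layers already attain the leading term $pd/2$,
or whether the term of order $\sqrt d$ is necessary.

\appendix
\part*{Appendix}

\section{From control of all weights to control of the coefficients}
\label{app:balance}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
(i) Suppose first that $\sum_i|c_i|^q=1$. On top of $\Phi$ place the neurons
$\sigma(|c_i|^{q/2}u_i)$, with outer weights $\operatorname{sign}(c_i)|c_i|^{q/2}$
and no output bias. Since $(p+1)q/2=1$, this network computes $g$, and its cost is
$O(1)$. It has no biases after the first layer. Multiplying all its parameters by
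$t>0$ therefore multiplies its output by $t^{m_L}$ and its cost by $t^2$. The
general case follows by normalizing $(c_i)$ and taking
$t=\norm{(c_i)}_q^{1/m_L}$.

(ii) Let $\Lambda=\sqrt{2T}$, and regard the output as the input of a neuron in
layer $L+1$. We claim that there are constants $B_l$ with this property: if the
incoming weights and bias of a neuron in layer $l+1$ have Euclidean norm $r$, then
its input belongs to $B_l\,r\Lambda^{m_l-1}U_l$.

For $l=0$ this is the definition of $U_0$. For $l\ge1$ the input is
$\sum_jw_j\sigma(u_j)-b\,\sigma(1)$. By induction
$u_j\in B_{l-1}r_j\Lambda^{m_{l-1}-1}U_{l-1}$, where $\sum_jr_j^2\le\Lambda^2$. Since
$1/q=1/2+p/2$, H\"older's inequality gives
$$
\Big(\sum_j\big(|w_j|\,r_j^p\big)^q\Big)^{1/q}
\le\norm{w}_2\Big(\sum_jr_j^2\Big)^{p/2}\le r\Lambda^p .
$$
The claim follows from $pm_{l-1}=m_l-1$, $|b|\le r$ and $\Lambda\ge1$. For the
output we have $l=L$ and $r\le\Lambda$, which proves (ii).
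\end{proof}

\section{Characterization of the cost of smooth functions}\label{app:main}

\subsection{Proof of Theorem \ref{thm:depth}}

If $L\ge3$, then by Lemma \ref{lem:poly} the hypothesis of Proposition
\ref{prop:onemore} holds with $D=p^2$. This proves (ii).

Let $L\in\{1,2\}$, $K=p^L$ and $\kappa=\kappa(K)$. The assertion on polynomials is
Lemma \ref{lem:poly}. Assume that $f\notin\cP_K^d$. In this proof constants may
depend on $f$. As $\Omega$ is bounded, it suffices to prove the upper bound for
$\nu=\infty$ and the lower bound for $\nu=1$.

\emph{Step 1: the upper bound.} Expand $f$ by Lemma \ref{lem:ridge} with $\tau=q$.
Given $A\ge1$, keep finitely many terms, so that the remaining $\lambda_k$ sum to at
most $A^{-\kappa}$. Replace each retained $\varphi_k$ by the spline from Proposition
\ref{prop:rate}(i), and expand that spline by Lemma \ref{lem:direct} with
$D=p^{L-1}$. The result is a finite sum $g=\sum_ic_i\sigma(P_i)$, where
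$P_i\in\cP^d_{p^{L-1}}$ and $|P_i|\le1$ on $\Omega$, such that
$$
\norm{f-g}_\infty\lesssim A^{-\kappa},\qquad
\sum_i|c_i|^q\lesssim A^q\sum_k\lambda_k^q\lesssim A^q .
$$
By Lemmas \ref{lem:poly} and \ref{lem:balance}(i), $g=g_\theta$ with
$\theta\in\Theta_L$ and $C(\theta)\lesssim A^{2/m_L}$. Take for $A$ a large multiple
of $\varepsilon^{-1/\kappa}$.

\emph{Step 2: the lower bound.} Since $f\notin\cP_K^d$, some directional derivative
of $f$ of order $K+1$ is nonzero at an interior point of $\Omega$. After replacing
$f$ by $-f$ if necessary, there are a ball $V$, a vector $\xi$ and $c_0\in(0,1]$ with
$$
x+t\xi\in\Omega,\qquad\frac{d^{K+1}}{dt^{K+1}}f(x+t\xi)\ge c_0
\qquad\text{for }x\in V,\ t\in J .
$$
Let $\theta\in\Theta_L$ and $T=\max(1,C(\theta))$. Apply Proposition
\ref{prop:rate}(ii) to the restrictions of $f/c_0$ and $g_\theta/c_0$ to each of
these segments. By \eqref{eq:segment} we may take for $A$ a constant multiple of
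$T^{m_L/2}$. Therefore
$$
2\norm{f-g_\theta}_{L^1(\Omega)}\ge\int_V\int_J|(f-g_\theta)(x+t\xi)|\,dt\,dx
\gtrsim T^{-m_L\kappa/2}.
$$
An error of at most $\varepsilon$ thus forces $T\gtrsim\varepsilon^{-\gamma_L}$. For
small $\varepsilon$ this gives $T>1$, so that $T=C(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:smoothness}}

\begin{proof}[Proof of part (i)]
The first case is Proposition \ref{prop:onemore} with $D=p^2$, by Lemma
\ref{lem:poly} and \eqref{eq:betadelta}.

Let $L\ge4$. Proposition \ref{prop:onemore}, applied at depth $L-1$ with $D=p^2$,
shows that every monomial, of any degree, is contained in a feature map of depth
$L-1$. Running finitely many of these in parallel, we see that the hypothesis of the
proposition holds at depth $L$ for \emph{every} $D\ge p^2$. Choose
$D=p^2+\lceil\frac12\sqrt{(p+1)d}\,\rceil$. Then
$$
\delta_Dd\le\frac p2\sqrt{(p+1)d},\qquad pD+1\le\frac p2\sqrt{(p+1)d}+p^3+p+1,
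$$
and the second case follows.
\end{proof}

For part (ii), let $\cH(F,\varepsilon)$ be the logarithm of the least number of balls
of radius $\varepsilon$ in $L^2(\Omega)$ that cover $F$. Requiring the centers to lie
in $F$ costs at most a factor $2$ in the radius. The next proof combines chaining
with Maurey's sampling argument \cite{pisier}, as is done for convex hulls in
\cite{carl}.

\begin{lemma}\label{lem:entropy}
For all integers $L,n\ge0$ we have $\cH(U_L,2^{-n})\lesssim2^{2n/p}(n+1)^{3L}$.
\end{lemma}

\begin{proof}
The set $U_0$ is bounded and of finite dimension, which settles $L=0$. Assume the
bound for $L-1$, and put $b=3(L-1)$ and $F=\{\sigma(u):u\in U_{L-1}\}$. The same
bound holds for $F$, because $U_{L-1}$ is uniformly bounded and $\sigma$ is locally
Lipschitz. Taking differences of nearest points in successive nets, we find sets
$F_l\subset L^2(\Omega)$ and maps $\Delta_l:F\to F_l$ such that, for all $v\in F$,
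$$
\log|F_l|\lesssim2^{2l/p}(l+1)^b,\qquad\norm{\Delta_lv}_{L^2}\lesssim2^{-l},\qquad
\Big\lVert v-\sum_{l=0}^n\Delta_lv\Big\rVert_{L^2}\le2^{-n}.
$$
Let $g=\sum_ic_iv_i\in U_L$, with $v_i\in F$ and $\sum_i|c_i|^q\le1$. Put
$g_l=\sum_ic_i\Delta_lv_i$. Then $\norm{g-\sum_{l\le n}g_l}_{L^2}\le2^{-n}$.

Fix $l\le n$, and let $M=2^{2(n-l)/p}$ and $\eta=M^{-1/q}\le1$. Round the $c_i$
independently to one of the two adjacent multiples of $\eta$, in such a way that the
result $\tilde c_i$ has mean $c_i$. Then
$$
\operatorname{Var}\tilde c_i\le\min(\eta^2,\eta|c_i|)\le\eta^{2-q}|c_i|^q,\qquad
\mathbb P(\tilde c_i\ne0)\le\min(1,|c_i|/\eta)\le M|c_i|^q .
$$
Let $\tilde g_l=\sum_i\tilde c_i\Delta_lv_i$. Since $\eta^{2-q}=M^{-p}$, we get
$\mathbb E\norm{g_l-\tilde g_l}_{L^2}^2\lesssim2^{-2l}M^{-p}=2^{-2n}$. The expected
number of nonzero $\tilde c_i$ is at most $M$. By Markov's inequality, some outcome
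has at most $3M$ nonzero terms and satisfies
$\norm{g_l-\tilde g_l}_{L^2}\lesssim2^{-n}$.

Each term is determined by an element of $F_l$ and a multiple of $\eta$ in $[-2,2]$.
The logarithm of the number of such sums $\tilde g_l$ is therefore
$$
O\Big(M\big(2^{2l/p}(l+1)^b+n+1\big)\Big)=O\big(2^{2n/p}(n+1)^{b+1}\big).
$$
Summing over $l$ gives $\cH(U_L,B(n+1)2^{-n})\lesssim2^{2n/p}(n+1)^{b+2}$. Replace
$n$ by $n+\log_2(n+1)+O(1)$ and use $2/p\le1$ to obtain the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
Choose a noninteger $s'$ with $s<s'<pd/2$. The H\"older space $X=C^{s'}(\Omega)$ is
contained in $H^s(\Omega)\cap C(\Omega)$. Suppose that every $f\in X$ has finite cost
at some depth. By Lemma \ref{lem:balance}(ii), $X$ is then the union of its closed
subsets $X\cap k\overline{U_L}$, where $k,L\in\mathbb N$ and the closure is taken in
$C(\Omega)$. By Baire's theorem one of them contains a ball $Y$ of $X$. Lemma
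\ref{lem:entropy} gives
$$
\cH(Y,\varepsilon)=O\big(\varepsilon^{-2/p}\log^{3L}(1/\varepsilon)\big)
\qquad\text{as }\varepsilon\to0,
$$
with a constant depending on $k$. But the entropy in $L^2(\Omega)$ of a ball of
$C^{s'}(\Omega)$ has exact order $\varepsilon^{-d/s'}$ \cite[Section 3.3]{ET}. Since
$d/s'>2/p$, this is a contradiction.
\end{proof}

\end{document}
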